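# How many bins keep the Fisher information of a univariate Gaussian mixture?

Claude

*Autonomous unpublished manuscript*

**Résumé.** Combien de classes faut-il pour conserver une fraction $1-\varepsilon$ de toute la matrice d'information de Fisher d'un mélange de $K\ge2$ gaussiennes univariées, de proportions au moins $w$, si la grille peut dépendre du paramètre ? À $K$ fixé et pour $\varepsilon$ petit, ce nombre est, dans le pire cas, de l'ordre de $\log(1/w)/\sqrt\varepsilon$ pour des variances libres et de $\sqrt{\log(1/w)/\varepsilon}$ pour une variance commune. Aucune séparation des composantes n'est supposée.

**Mots-clés.** Données regroupées, mélanges gaussiens, information de Fisher, classes rares.

**Abstract.** We ask how many bins keep a fraction $1-\varepsilon$ of the whole Fisher information matrix of a mixture of $K\ge2$ univariate Gaussians with proportions at least $w$, when the grid may depend on the parameter. For fixed $K$ and small $\varepsilon$, the worst-case number is of order $\log(1/w)/\sqrt\varepsilon$ with free variances and $\sqrt{\log(1/w)/\varepsilon}$ with a common variance. No separation of the components, and no bound on the means or variances, is assumed. The dependence on $K$ is at most polynomial, and it is exactly linear when $w$ is small enough in terms of $K$.

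**Keywords.** Binned data, Gaussian mixtures, Fisher information, grid selection, rare classes.

## 1 Introduction

Binning replaces a sample by its counts in the intervals of a grid. McLachlan & Jones (1988) showed how to fit a Gaussian mixture to such counts. Antonazzo, Biernacki & Keribin (2020) proposed to bin huge samples deliberately, on an adaptive grid, in order to save memory. They studied the variance of the binned estimate for one Gaussian, gave an identifiability condition for mixtures, and left the efficiency of grids for mixtures open. Their later work (2023) uses binning to find very small classes.

For a fixed distribution $f$ and a scalar parameter with score $s$, the cost of binning is classical (Pötzelberger & Felsenstein, 1993; Cabral Farias & Brossier, 2013). Under regularity conditions, the best grid with $R$ points loses about $(\int|s'|^{2/3}f^{1/3})^3/(12R^2)$ of the information as $R\to\infty$. This formula is not uniform in the parameter. Uniformity is the difficulty for mixtures, whose information matrix degenerates when components approach each other. The closest uniform results we know concern two given distributions. There, logarithmically many levels preserve the Hellinger distance up to a constant factor, and this many can be necessary (Bhatt et al., 2021; Pensia, Jog & Loh, 2023).

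For one Gaussian, invariance shows that a universal number of bins keeps 99% of the information. In this work we ask whether a number depending only on $K$ does the same for all mixtures of $K$ Gaussians and, if not, what else the number depends on.

A first example shows that something else matters. Take
$$f(x)=(1-w)\,\phi(x;0,1)+w\,\phi(x;0,2), \tag{1}$$
where $\phi(\cdot;\mu,\sigma^2)$ is the Gaussian density. The function $\phi(x;0,2)^2/\phi(x;0,1)$ is constant, so the information about a small $w$ is spread almost evenly over $|x|\le2\sqrt{\log(1/w)}$. In the outer half of this range, the score changes by a constant factor over each interval of length $1/|x|$. One therefore expects to need about $\log(1/w)$ bins.

We prove that this is the worst possible dependence on $w$, and that the smallest proportion is the only obstacle. Components may be arbitrarily close, far apart or different in scale. With a common variance, the logarithm is replaced by its square root. The bounds (Proposition 3.1) are non-asymptotic, and they hold for all directions of the parameter at once.

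Section 2 gives two tools for grid selection in a general model. Section 3 treats Gaussian mixtures: (1) lower bounds, (2) free variances and (3) a common variance.

## 2 Preliminary work: grids for a space of scores

### 2.1 Notations

Let $f$ be a positive density on $\mathbb R$. A grid $G$ of $R$ points cuts the line into $R+1$ intervals, called bins. For a scalar or vector function $s\in L^2(f)$, its loss is
$$\ell_G(s)=\sum_{B\text{ bin of }G}\ \min_b\int_B|s-b|^2f .$$
If $I$ and $I_G$ are the Fisher information matrices of one raw and one binned observation, and $s$ is the score in a direction $v$, then
$$v^\top Iv=\int s^2f,\qquad v^\top(I-I_G)v=\ell_G(s).$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to Lebesgue measure.

### 2.2 Theoretical results

#### 2.2.1 One grid for all directions

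It is enough to control losses averaged over directions. The argument is close to the reweighting method of Chazelle & Welzl (1989).

**Proposition 2.1** *Let $\mathcal S\subset L^2(f)$ be a finite-dimensional space. Suppose that every vector function $S$ with coordinates in $\mathcal S$ and $\int|S|^2f=1$ has a grid of at most $R$ points with $\ell_G(S)\le\varepsilon/4$. Then one grid of at most $2R$ points satisfies $\ell_G(s)\le\varepsilon\int s^2f$ for all $s\in\mathcal S$.*

*Proof.* Let $\Delta_G$ be the matrix of the quadratic form $\ell_G$ in an orthonormal basis of $\mathcal S$. Given $A\succeq0$ of trace one, the hypothesis applied to $A^{1/2}$ times this basis gives a grid with $\operatorname{tr}(A\Delta_G)\le\varepsilon/4$. Apply the minimax theorem to the closed convex hull of the matrices $\Delta_G$ of grids with at most $R$ points. It gives a random such grid $\mathbf G$, taking finitely many values, with $\mathbb E\Delta_{\mathbf G}\preceq(\varepsilon/2)\mathrm{Id}$.

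Let $\rho(E)$ be the expected number of points of $\mathbf G$ in $E$. For each integer $i\ge1$, put in $G$ the first $x$ with $\rho((-\infty,x])\ge i/2$, if there is one. Then $G$ has at most $2R$ points, and the interior of each of its bins has $\rho$-measure at most $1/2$. With probability at least $1/2$, this interior lies in a single bin of $\mathbf G$. Summing over the bins of $G$ gives $\mathbb E\ell_{\mathbf G}(s)\ge\ell_G(s)/2$. ∎

#### 2.2.2 Grid selection along a curve

The next tool rests on Crofton's formula, in the form used by Edelman & Kostlan (1995).

**Proposition 2.2** *Let $Y$ be a real-analytic vector function on $\mathbb R$ such that each function $\langle e,Y\rangle-b$ has at most $m$ sign changes, with $m\ge1$. Let $\nu$ be a measure and $\Lambda\ge2$ a number with*
$$\int|Y|^2d\nu=1,\qquad\int\big(|Y|^{3/2}+|Y|^{5/2}\big)d\nu\le\Lambda .$$
*For $0<\varepsilon<1$ there is a grid of at most $Cm\varepsilon^{-1/2}\log\Lambda$ points with the following property. For it and for each of its refinements, some $\hat Y$, constant on bins, satisfies $|\hat Y|\le|Y|$ and $\int|Y-\hat Y|^2d\nu\le\varepsilon$.*

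*Proof.* For $t>0$, consider the spherical curve $(t,Y)/|(t,Y)|$. A uniform random hyperplane through the origin separates two unit vectors with probability their angle divided by $\pi$. Hence this curve has length at most $\pi m$. Its speed is at least $|Y'|/(2t)$ where $|Y|\le t$, so
$$\int_{|Y|\le t}|Y'|\,dx\le2\pi mt .$$
Define the decreasing function $\omega(t)=\min\{\Lambda^{1/2}t^{-3/4},\,t^{-1},\,\Lambda^{1/2}t^{-5/4}\}$. Summing over dyadic values of $|Y|$ shows that the measure $\omega(|Y|)|Y'|\,dx$ has mass at most $Cm\log\Lambda$. Cut the line into bins of mass at most $\delta=\sqrt{\varepsilon/32}$.

On a bin $B$ of any refinement, let $\hat Y$ be a point of smallest norm in the closure of $Y(B)$. For $x\in B$, put $r=|Y(x)-\hat Y|\le2|Y(x)|$. The curve $Y(B)$ has length at least $r$ in the ball of centre $Y(x)$ and radius $r$, where norms are at most $3|Y(x)|$. Thus $r\,\omega(3|Y(x)|)\le\delta$, and $r\le4\delta/\omega(|Y(x)|)$. We conclude by using $\int\omega(|Y|)^{-2}d\nu\le2$. ∎

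## 3 Main work: univariate Gaussian mixtures

### 3.1 Notations

Now $f=\sum_{k=1}^K\pi_k\phi_k$, with $\phi_k=\phi(\cdot;\mu_k,\sigma_k^2)$. The parameter $\boldsymbol\theta$ collects proportions, means and variances. A grid is *$\varepsilon$-efficient* at $\boldsymbol\theta$ if
$$I_G(\boldsymbol\theta)\succeq(1-\varepsilon)I(\boldsymbol\theta).$$
When $I(\boldsymbol\theta)$ is invertible, this says that no Cramér–Rao bound is multiplied by more than $1/(1-\varepsilon)$.

Let $R_{\rm free}(K,w,\varepsilon)$ be the least $R$ such that every $\boldsymbol\theta$ with $\min_k\pi_k\ge w$ has an $\varepsilon$-efficient grid of at most $R$ points. Define $R_{\rm com}(K,w,\varepsilon)$ in the same way for the model with one unknown common variance. We write $L=\log(1/w)$, so that $L\ge\log K$.

The density $f$ and its derivatives in $\boldsymbol\theta$ belong to
$$V=\Big\{\sum_kP_k\phi_k:\ P_k\text{ polynomial of degree at most }2\Big\}.$$
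By finite differences, each element of $V$ is a pointwise and $L^1$ limit of combinations of the $3K$ densities $\phi(\cdot;\mu_k+i\delta,\sigma_k^2)$, $i=0,1,2$, as $\delta\to0$.

A nonzero combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ zeros (Kalai, Moitra & Valiant, 2010; Valiant, 2012, Proposition 11.5). Strict sign changes survive small perturbations. Therefore:

**(Z)** *Any combination of $N$ Gaussian densities, and any pointwise limit of such combinations, has at most $2N-2$ sign changes.*

### 3.2 Theoretical results

Our main result is the following.

**Proposition 3.1** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $K\ge2$, $0<w\le1/K$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{cK}{\sqrt\varepsilon}\log\frac2{Kw}\ \le\ R_{\rm free}(K,w,\varepsilon)\ \le\ \frac{CK}{\sqrt\varepsilon}\Big(\log\frac1w+K^4\Big),$$
$$\frac{cK}{\sqrt\varepsilon}\sqrt{\log\frac2{Kw}}\ \le\ R_{\rm com}(K,w,\varepsilon)\ \le\ \frac{CK}{\sqrt\varepsilon}\Big(\sqrt{\log\frac1w}+\log K\Big).$$

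For fixed $K$, both pairs of bounds match for every $w$. They match up to absolute constants when $w\le e^{-K^4}$ and $w\le e^{-(\log K)^2}$ respectively. The second pair never differs by more than a factor $C\log K$.

Even a small fraction of the information cannot be guaranteed by a fixed number of bins.

**Proposition 3.2** *In the one-parameter model (1), with $0<w\le1/2$, every grid of $R\ge1$ points satisfies $I_G(w)/I(w)\le C\sqrt{R/\log(1/w)}$.*

#### 3.2.1 Lower bounds

*Proof of the lower bounds in Proposition 3.1.* Put $p=Kw/2\le1/2$ and $T=2\sqrt{\log(1/p)}$. We start from a pair $f_0=(1-p)\phi_1+p\phi_2$ with $\phi_1=\phi(\cdot;0,1)$. Let $r=\phi_2/\phi_1$. The score of $p$ and its derivative in $x$ are
$$s_0=\frac{r-1}{1-p+pr},\qquad s_0'=\frac{r'}{(1-p+pr)^2}.$$
Let $J=\int s_0^2f_0$. We choose $\phi_2$, a rate $a$, and a window $W$ of length $b$.

* *Free variances.* Take $\phi_2=\phi(\cdot;0,2)$, $W=[T/2,T]$ and $a=b=T/2$. Then $r=e^{x^2/4}/\sqrt2$ and $r^2\phi_1$ is constant. Moreover
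$$J\le C+C\int_{|x|\le T}r^2\phi_1+\frac2p\int_{|x|>T}\phi_2\le CT .$$
* *Common variance.* Take $a=T/4$, $\phi_2=\phi(\cdot;a,1)$, $W=[2a,2a+1]$ and $b=1$. Then $r=e^{ax-a^2/2}$, $r^2\phi_1=e^{a^2}\phi(\cdot;2a,1)$ and $J\le2e^{a^2}$.

In both cases $pr\le2$ on $W$. Hence, on $W$,
$$s_0'>0,\qquad s_0'^2f_0\ge ca^2J/b,\qquad|(\log f_0)'|\le Ca. \tag{2}$$

Form $f$ from $k=\lfloor K/2\rfloor$ translates of $f_0$, each of mass $2/K$. If $K$ is odd, add one component of variance 1 and mass $1/K$. All proportions are at least $w$. Let $s$ be the score obtained by varying $p$ in all the pairs together. By Cauchy–Schwarz, $\int s^2f\le J$. If the translates and the extra component are far enough apart, (2) holds for $s$ and $f$ on each translated window, with $J/K$ in place of $J$.

Given a grid of $R$ points, cut each window into $M=\lceil\max(2R/k,ab)\rceil$ equal intervals. At least $kM/2$ of these intervals have no grid point in their interior. On each one, $f$ varies by a bounded factor, since $b/M\le1/a$. Each therefore contributes at least $c\,a^2J(Kb)^{-1}(b/M)^3$ to the loss, and
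$$\ell_G(s)\ge cJ(ab/M)^2 .$$
So $\varepsilon$-efficiency forces $M\ge c\,ab/\sqrt\varepsilon$. Since $ab\ge0.4$, this gives $R\ge cKab/\sqrt\varepsilon$ when $\varepsilon_0$ is small enough. Finally, $ab$ equals $\log(1/p)$ in the first case and $\frac12\sqrt{\log(1/p)}$ in the second. ∎

*Proof of Proposition 3.2.* Use the first pair above with $p=w$. We may assume $T\ge5$. Then $r\ge2$ on $W$, which gives $I(w)\ge cT$.

Adding the points $\pm\sqrt R$ to the grid can only increase $I_G$, and
$$I_G(w)\le4+4\sum_B\frac{(\int_B\phi_2)^2}{\int_B\phi_1}.$$
By Cauchy–Schwarz, the term of a bin $B$ is at most $C|B|$. The bins inside $[-\sqrt R,\sqrt R]$ thus contribute at most $C\sqrt R$.

Consider a bin with left end $x_0\ge\sqrt R$. We have $\phi_2(x+1/x_0)\le e^{-1/2}\phi_2(x)$ for $x\ge x_0$, so at least a third of its $\phi_2$-mass lies in $[x_0,x_0+1/x_0]$. Cauchy–Schwarz on this part bounds its term by $C/x_0$. The left side is symmetric, and there are at most $R+2$ outer bins. Hence $I_G(w)\le C\sqrt R$. ∎

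#### 3.2.2 Upper bound for free variances

We need to bound the tails of a normalised score, however much its terms cancel. Restricted-range inequalities play a similar role for location mixtures in Jung & Gao (2026). Here means and variances are unrestricted, and only the number of terms is bounded.

The first step limits the cost of deconvolution. As in Kalai, Moitra & Valiant (2010), we test a function against a polynomial with the same sign changes.

**Proposition 3.3** *Let $N\ge2$, and let $g$ be a combination of at most $N$ Gaussian densities with variances at least 1. Let $u$ be obtained by subtracting $1/2$ from every variance. Then $\|u\|_1\le N^{CN}\|g\|_1$ and $\|g\|_\infty\le N^C\|g\|_1$.*

*Proof.* Write $\gamma_t=\phi(\cdot;0,t)$, and obtain $v$ from $g$ by subtracting $3/4$ from every variance. Then $u(0)=\int\chi\gamma_1v$, with $\chi(y)=2e^{-3y^2/2}$. Let $z_1,\dots,z_m$ be the sign changes of $v$, so that $m\le2N-2$. Put
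$$Q(y)=\prod_i\frac{y-z_i}{1+|z_i|}.$$
The product $Qv$ has constant sign, and the coefficients of $Q$ are at most 1 in modulus. On the lines $\operatorname{Im}\xi=\pm1$ we have $|Q(\xi)|^{-1}\le(2+|\xi|)^m$. Cauchy's formula on these lines gives $\chi=P+Qr$ on $\mathbb R$, where
$$P(y)=\frac1{2\pi i}\oint\frac{\chi(\xi)\,(Q(\xi)-Q(y))}{(\xi-y)Q(\xi)}d\xi,\qquad r(y)=\frac1{2\pi i}\oint\frac{\chi(\xi)\,d\xi}{(\xi-y)Q(\xi)}.$$
Here $P$ is a polynomial of degree less than $m$. Its coefficients and $\|r\|_\infty$ are at most $N^{CN}$. Hence
$$|u(0)|\le\Big|\int P\gamma_1v\Big|+\|r\|_\infty\Big|\int Q\gamma_1v\Big|\le N^{CN}\max_{j\le2N}\Big|\int y^j\gamma_1v\Big| .$$
Expand $y^j\gamma_1$ in derivatives of $\gamma_1$, and use $v*\gamma_1=g*\gamma_{1/4}$. By translation, we obtain at every point
$$|u|\le N^{CN}\sum_{j\le2N}\big|g*\gamma_{1/4}^{(j)}\big| .$$
Since $\|\gamma_t^{(j)}\|_1\le t^{-j/2}\sqrt{j!}$, integration proves the first claim.

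It follows that $\|g^{(N)}\|_1=\|u*\gamma_{1/2}^{(N)}\|_1\le N^{CN}\|g\|_1$. The $L^1$ Kolmogorov inequality of Stein (1957) states that $\|g'\|_1\le C\|g\|_1^{1-1/N}\|g^{(N)}\|_1^{1/N}$, with $C$ independent of $N$. As $\|g\|_\infty\le\|g'\|_1$, the second claim follows. ∎

**Proposition 3.4** *Every combination $g=\sum_{k=1}^Nc_k\phi(\cdot;\mu_k,t_k)$ with real coefficients satisfies*
$$|g(x)|\le e^{CN^4}\|g\|_1\sum_{k=1}^N\phi\big(x;\mu_k,\tfrac32t_k\big),\qquad x\in\mathbb R .$$

*Proof.* We may assume that the terms are distinct and nonzero. Let $M(g)<\infty$ be the best constant for $g$ in place of $e^{CN^4}$. It is invariant under rescaling of $x$. Let $M_N$ be the larger of $e$ and the supremum of $M(g)$ over combinations of at most $N$ terms. Then $M_1=e$.

Let $N\ge2$ and suppose $M_{N-1}<\infty$. Let $A=N^{CN}$ bound both constants in Proposition 3.3, and rescale so that $\min t_k=1$.

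*Case 1: $\max t_k>2$.* Put $Z^2=6\log(4NM_{N-1})$, and let $D\ge2$ be a power of two, chosen below. One of the intervals $(D^{-i},D^{1-i}]$, $1\le i\le N$, contains none of the numbers $t_k-1$. Call it $(\delta,D\delta]$.

Subtract $1-\delta$ from all the variances, and call the result $\tilde g$. This amounts to halving the smallest variance at most $N\log_2D$ times, so
$$\|\tilde g\|_1\le A^{N\log_2D}\|g\|_1 .$$
We can write $\tilde g=\tilde g_1+\tilde g_2$, where $\tilde g_1$ has variances in $[\delta,2\delta]$ and $\tilde g_2$ has variances above $D\delta$. Both parts have fewer than $N$ terms.

Let $E$ be the union of the intervals $[\mu_k-Z\sqrt\delta,\mu_k+Z\sqrt\delta]$. By the definitions of $M_{N-1}$ and $Z$, we have $\int_E|\tilde g_1|\ge\frac12\|\tilde g_1\|_1$. By Proposition 3.3,
$$\int_E|\tilde g_2|\le2NZ\,N^CD^{-1/2}\|\tilde g_2\|_1\le\tfrac14\|\tilde g_2\|_1$$
for a suitable $D$ with $\log D\le C\log(N\log M_{N-1})$. Therefore
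$$\tfrac12\|\tilde g_1\|_1\le\|\tilde g\|_1+\tfrac14\big(\|\tilde g\|_1+\|\tilde g_1\|_1\big),$$
and both parts have norm at most $6\|\tilde g\|_1$. Convolving back with $\gamma_{1-\delta}$ does not increase these norms. Applying the induction hypothesis to the two corresponding parts of $g$ gives
$$M(g)\le6A^{N\log_2D}M_{N-1}. \tag{3}$$

*Case 2: $\max t_k\le2$.* Let $u$ be as in Proposition 3.3, and put $\Xi(x)=\max_ke^{-(x-\mu_k)^2/(3t_k)}$. Convolving the bound for $u$ with $\gamma_{1/2}$ gives
$$|g|\le AM(u)\|g\|_1\sum_k\phi\big(\cdot;\mu_k,\tfrac32t_k-\tfrac14\big)\le NAM(u)\|g\|_1\,\Xi^{12/11}.$$
We also have $|g|\le A\|g\|_1$. Take the geometric mean of these two bounds with weights $11/12$ and $1/12$. Since $\Xi\le5\sum_k\phi(\cdot;\mu_k,\frac32t_k)$, we get
$$M(g)\le5NA\,M(u)^{11/12}\le\max\{(5NA)^{12},M(u)\}.$$

Now repeat this step on $u$. Each step halves the smallest variance and keeps the differences between variances. If the variances are not all equal, we eventually reach Case 1. If they are all equal, the $L^1$ norm tends to $\sum|c_k|$, and the best constant is eventually at most 2.

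Together with (3), this yields
$$\log M_N\le\log M_{N-1}+CN^2(\log N)\log(N\log M_{N-1}).$$
By induction, $\log M_N\le CN^4$. ∎

*Proof of the upper bound on $R_{\rm free}$.* Let $S=g/f$, where $g$ has coordinates in $V$ and $\int|S|^2f=1$. Then $\int|g|\le1$. Apply Proposition 3.4 to $\langle e,g\rangle$ for unit vectors $e$, using the approximation of Section 3.1. We obtain
$$|g|\le e^{CK^4}\sum_k\psi_k,\qquad\psi_k=\phi\big(\cdot;\mu_k,\tfrac32\sigma_k^2\big).$$
The integral $\int\psi_k^{5/2}\phi_k^{-3/2}$ is a finite absolute constant, because $5/6>3/4$. Since $f\ge w\phi_k$, Minkowski's inequality gives
$$\int|S|^{5/2}f\le e^{CK^4}w^{-3/2}.$$
Also $\int|S|^{3/2}f\le1$. By (Z), each function $\langle e,S\rangle-b$ has at most $6K$ sign changes. Proposition 2.2 applies with $Y=S$, $d\nu=f\,dx$ and $\log\Lambda\le C(L+K^4)$. Proposition 2.1 with $\mathcal S=V/f$ concludes. ∎

#### 3.2.3 Upper bound for a common variance

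Rescale so that the common variance is 1. Put
$$d(x)=\min_k|x-\mu_k|,\qquad\lambda(x)=1+d(x)+\sqrt L .$$
List each mean three times as $\eta_1,\dots,\eta_N$, with $N=3K$. Fix a vector $g$ with coordinates in $V$ such that $h=|g|^2/f$ has integral 1. Thus $\int|g|\le1$. We write $h_j=\int_j^{j+1}h$ for $j\in\mathbb Z$.

The gain over free variances has a simple source: the information $h$ now lives essentially on a set of length $O(K)$, whatever $w$ is.

**Proposition 3.5** *We have $\sum_jh_j^{1/3}\le CK^{2/3}$.*

*Proof.* Suppose first that $g$ is scalar. Fix $t>0$, and let $y_1<\dots<y_n$ be points at mutual distance at least 3 where $t\le\sqrt h\le2t$. Define
$$\psi_i(x)=\sqrt{f(y_i)}\,\exp\Big(\frac{f'(y_i)}{2f(y_i)}(x-y_i)-\frac{(x-y_i)^2}2\Big).$$
Since $\log f+x^2/2$ is convex, $\psi_i(x)\le\sqrt{f(x)}\,e^{-(x-y_i)^2/4}$, with equality at $y_i$. So $\psi=3t\sum_{i\text{ odd}}\psi_i$ exceeds $|g|$ at the odd points and is less than $|g|$ at the even points. The functions $\psi+g$ and $\psi-g$ therefore have at least $n-1$ sign changes between them.

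After multiplication by $e^{x^2/2}$, each of these two functions is a limit of real exponential sums with at most $N$ negative coefficients. By Descartes' rule, each has at most $2N$ sign changes. Hence $n\le4N+1$.

Each $h_j$ is a value of $h$ on $[j,j+1]$. It follows that at most $CK$ indices satisfy $t^2\le h_j\le4t^2$. A geometric sum now bounds the contribution of the terms $h_j\le1/K$ by $CK^{2/3}$. There are at most $K$ other terms, and Hölder's inequality bounds their contribution by $K^{2/3}$.

For a vector $g$, apply the scalar bound, made homogeneous, to $\langle\Gamma,g\rangle$ with $\Gamma$ a standard Gaussian vector. Every nonnegative quadratic form $X$ in $\Gamma$ satisfies $c(\mathbb EX)^{1/3}\le\mathbb EX^{1/3}\le(\mathbb EX)^{1/3}$, by diagonalisation and concavity. Taking expectations proves the claim. ∎

Next, the information can sit far from the means only next to a large group of them. Put $\kappa=10^{-3}$. Call $x$ *remote* if $\#\{i:|\eta_i-x|\le t\}\le\kappa t^2$ for all $t>0$.

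**Proposition 3.6** *If $x$ is remote, then $|g(x)|\le Ce^{-d(x)^2/3}$. If in addition $d(x)\ge8\sqrt L$, then $h(x)\le Ce^{-d(x)^2/10}$.*

*Proof.* Translate $x$ to 0 and write $d=d(0)$. Order the numbers $v_i=\eta_i^2$ increasingly, so that $v_i\ge\max(d^2,i/\kappa)$. Put $\Pi(v)=\prod_i(1-v^2/v_i^2)$. The product formula for $\sinh$ gives
$$|\Pi(v)|\le\prod_i(1+|v|^2/v_i^2)\le e^{\pi\kappa|v|}.$$
Let $\Omega$ be the union of the open discs of centre $v_i$ and radius $v_i/20$. On $\partial\Omega$,
$$|1-\xi^2/v_i^2|\ge\max\{1/20,\ 1-|\xi|^2/v_i^2\}\ge(1+|\xi|^2/v_i^2)^{-5},$$
and hence $|\Pi(\xi)|\ge e^{-5\pi\kappa|\xi|}$. The polynomial
$$Q(v)=\frac1{2\pi i}\oint_{\partial\Omega}e^{-0.4\xi}\,\frac{\Pi(\xi)-\Pi(v)}{(\xi-v)\Pi(\xi)}\,d\xi$$
interpolates $e^{-0.4v}$ at the $v_i$, with multiplicities. By Cauchy's estimate for $\Pi'$, the quotient $(\Pi(\xi)-\Pi(v))/(\xi-v)$ has modulus at most $e^{\pi\kappa(|\xi|+|v|+1)}$. Thus
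$$|Q(v)|\le Ce^{\pi\kappa|v|}\sum_iv_ie^{-0.36v_i}\le Ce^{\pi\kappa|v|-d^2/3}.$$

Let $H(\zeta)=e^{0.4\zeta^2}Q(\zeta^2)$. Then $H-1$ has a zero of order at least 3 at every mean, and
$$|H(b+i\tau)|\le Ce^{-d^2/3}e^{b^2/2-\tau^2/3}.$$
Fourier inversion gives $H(\zeta)=\int e^{\zeta y}\Psi(y)\,dy$, where for any real $b$
$$\Psi(y)=\frac1{2\pi}\int H(b+i\tau)e^{-(b+i\tau)y}d\tau .$$
The choice $b=y$ yields $|\Psi(y)|\le Ce^{-d^2/3}e^{-y^2/2}$. Now $g(y)e^{y^2/2}$ is a combination of the functions $y^je^{\mu_ky}$ with $j\le2$. The integral of each of these against $\Psi$ is $H^{(j)}(\mu_k)$, which is its value at 0. Therefore $g(0)=\int g(y)e^{y^2/2}\Psi(y)\,dy$, and the first claim follows. The second follows from $f(0)\ge cwe^{-d^2/2}$. ∎

*Proof of the upper bound on $R_{\rm com}$.* By Proposition 2.1, it suffices to find a grid of at most $CK(\sqrt L+\log K)/\sqrt\varepsilon$ points with $\ell_G(S)\le C\varepsilon$, where $S=g/f$. We factor
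$$S=YU,\qquad Y=g/q,\quad U=q/f,\quad q=\sum_k\sqrt{\pi_k\phi_k},$$
and use one grid for each factor. Note that $f\le q^2\le Kf$.

*Step 1: slopes.* We have $|f'/f|\le\mathbb E|x-\mu_k|$, where the index $k$ is drawn with probabilities $\pi_k\phi_k(x)/f(x)$. Under this law, $\mathbb Ee^{(x-\mu_k)^2/2}\le e^{d(x)^2/2}/w$. Jensen's inequality gives $|f'/f|\le\sqrt{d(x)^2+2L}$. The same argument for $q$ uses $\mathbb Ee^{(x-\mu_k)^2/4}\le e^{d(x)^2/4}\sqrt{K/w}$. Therefore
$$|(\log f)'|+|(\log U)'|\le C\lambda. \tag{4}$$

*Step 2: a grid for $Y$.* We first bound $h$. Every function $F$ in an $N$-dimensional translation-invariant space of exponential polynomials satisfies
$$F(0)^2\le\frac N\delta\int_{-\delta}^\delta F^2 .$$
This is a Nikolskii-type inequality (cf. Borwein & Erdélyi, 2000). To see it, note that the squares of an orthonormal basis on $[0,\delta]$ sum to at most $N/\delta$ at some point, and translate that point to 0.

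Apply this inequality to the coordinates of $y\mapsto g(x+y)e^{y^2/2}$, with $\delta=1/\lambda(x)$. By (4), we get $h(x)\le CK\lambda(x)$. Points that are not remote satisfy $d(x)\le C\sqrt K$. Together with Proposition 3.6, this gives
$$\sup h\le CK(\sqrt K+\sqrt L).$$

Let $d\nu=U^2f\,dx$, so that $d\nu\le K\,dx$. We have $|Y|^2\le h$ and $\int|Y|^2d\nu=1$. By Proposition 3.5,
$$\int|Y|^{3/2}d\nu\le K\sum_jh_j^{3/4}\le CK^{5/3},\qquad\int|Y|^{5/2}d\nu\le(\sup h)^{1/4}.$$
Since $q$ is a combination of $K$ Gaussians, (Z) shows that $\langle e,Y\rangle-b$ has at most $8K$ sign changes. Proposition 2.2 gives a grid $G_1$ of at most $CK(\log K+\sqrt L)/\sqrt\varepsilon$ points.

*Step 3: a grid for $U$.* Choose $x_j\in[j,j+1]$ with $h(x_j)=h_j$, and put $d_j=d(x_j)$ and $\lambda_j=\lambda(x_j)$. We claim that
$$\Theta:=\sum_j(h_j\lambda_j^2)^{1/3}\le C(K\sqrt L)^{2/3}. \tag{5}$$
There are three kinds of indices.

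* Those with $d_j<8\sqrt L$ contribute at most $CL^{1/3}K^{2/3}$, by Proposition 3.5.
* Those with $d_j\ge8\sqrt L$ and $x_j$ remote contribute at most $Ce^{-L}\sum_jd_j^{2/3}e^{-d_j^2/60}\le CKe^{-L}\le C$, by Proposition 3.6.
* For each of the finitely many remaining indices, some interval of centre $x_j$ and radius $t_j\ge d_j\ge1$ contains more than $\kappa t_j^2$ of the $\eta_i$. Select disjoint intervals greedily, by decreasing radius. Each such $x_j$ lies within $2t_l$ of a selected $x_l$ with $t_l\ge t_j$. Hence $\sum\lambda_j\le C\sum t_j\le C\sum_{l\text{ selected}}t_l^2\le CK$. By Hölder's inequality, these indices contribute at most $CK^{2/3}$.

This proves (5). Put $\tau_j=(\Theta/\varepsilon)^{1/2}(h_j/\lambda_j)^{1/3}$. Whenever $\tau_j\ge1$, cut $[j,j+1]$ into $\lceil\tau_j\lambda_j\rceil$ equal parts, and include the endpoints in the grid. The resulting grid $G_2$ has at most
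$$3\sum_j\tau_j\lambda_j=3\Theta^{3/2}/\sqrt\varepsilon\le CK\sqrt{L/\varepsilon}$$
points.

*Step 4: the loss.* Take $G=G_1\cup G_2$. On each bin, let $\hat Y$ be given by Proposition 2.2, and let $\hat U$ be the infimum of $U$. For $x\in(j,j+1)$ we have $0\le1-\hat U/U(x)\le C/\tau_j$. This follows from (4) if $\tau_j\ge1$, and it is trivial otherwise. Since $|\hat Y|\le|Y|$,
$$|S-\hat Y\hat U|\le|Y-\hat Y|\,U+|S|\,(1-\hat U/U).$$
Consequently
$$\ell_G(S)\le2\int|Y-\hat Y|^2d\nu+C\sum_j\frac{h_j}{\tau_j^2}\le C\varepsilon .\qquad∎$$

#### 3.2.4 Remaining questions

We have not determined the exact order in $K$ for nearly balanced mixtures. When $w=1/K$, our bounds on $\sqrt\varepsilon\,R$ range from $K$ to $K\log K$ for a common variance, and from $K$ to $K^5$ for free variances.

The lower bounds hold even if the grid is chosen with full knowledge of $\boldsymbol\theta$. The upper bounds use that knowledge, as locally optimal designs do. Computing such a grid cheaply from a pilot sample, and extending the bounds to multivariate mixtures, remain open.
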